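\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{palatino,parskip,framed}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=purple,citecolor=teal]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}

\title{The Threshold for Adversarial Reprogramming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial reprogramming makes a frozen neural network perform a new task by surrounding its inputs with a fixed pattern, called the program. We determine when this is possible for every classification task and every network in which the program enters through a dense Gaussian layer. The width of that layer and the rest of the network are arbitrary. Let $e^{-\Lambda}$ be the probability that the task is solved when the layer is given random Gaussian biases. We prove that $O(1+\Lambda)$ program pixels, each taking one of two values, suffice, and that $\Omega(\Lambda)$ pixels are necessary at any bounded precision. For sparse programs the threshold is sharp: a solution appears when the number of available programs reaches $e^{(1+o(1))\Lambda}$. For wide random ReLU networks of any fixed depth, we express the number of pixels needed through an explicit Gaussian orthant probability, and deduce that these networks can be reprogrammed to fit arbitrary labels. The results rest on a new dimension-free theorem: subset sums of Gaussian vectors hit an arbitrary Borel set almost as soon as the first moment allows.
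\end{abstract}

\section{Introduction}
\label{s:intro}

\citet{EGS19} discovered that an image classifier can be put to an unrelated use without any change to its weights. One draws each input of the new task in the centre of a frame, feeds the result to the network, and renames the output labels. The frame, which is the same for all inputs, is the \emph{adversarial program}. With suitable programs, networks trained on ImageNet count squares and recognise handwritten digits.

\citet{EL22} gave the first proof that such programs exist for networks with random weights. Their networks have two layers, their tasks consist of two Bernoulli or Gaussian clusters, and their hidden layer is no wider than the input. They view a program as a way of installing first-layer biases, and the bound on the width lets them install the biases they need by inverting a matrix. They also found experimentally that deep untrained networks can be reprogrammed, and they asked for a theory that covers wider networks, deeper networks and more general data.

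Later work has studied reprogramming through neural tangent kernels \citep{Chung25}, and has bounded the number of samples needed to learn the best available program \citep{YCL26}. \citet{HL26} showed that a random attention layer is a universal approximator under soft prompts, again by solving linear systems under a rank condition. To our knowledge, the following basic question has remained open.
\begin{framed}
Which tasks can a given network be reprogrammed to perform, and how large must the program be?
\end{framed}
Two obstacles stand in the way of a general answer.
\begin{description}[style=unboxed,wide]
\item[Almost no biases can be installed.]
If the first layer has more neurons than the program has pixels, then the reachable bias vectors form a proper subspace, whose codimension may be arbitrarily large.
\item[The useful biases have no evident structure.]
For a general network and task, the set of biases that solve the task need not be convex, connected or stable under perturbation. Typically it is also exponentially rare.
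\end{description}

\subsection{Our contributions}

We answer the question for all networks in which the program is read by a dense layer of independent Gaussian weights. We show that only the Gaussian measure $e^{-\Lambda}$ of the set of useful biases matters. Neither the shape of this set nor the width of the layer plays any further role. The number of pixels needed is of order~$\Lambda$, and for sparse two-valued programs we locate the threshold with the exact leading constant. These results, which assume nothing about depth, activations or data, are in Section~\ref{s:general}.

In Section~\ref{s:random} we estimate $\Lambda$ for random ReLU networks. At any fixed depth and large width, a task can be programmed with $O(d)$ two-valued pixels if and only if a freshly initialised network solves it by chance with probability $e^{-O(d)}$. In particular, $O(n)$ pixels suffice to realise all labellings of $n$ well-conditioned inputs. For two layers we give a bound at finite width: a task with margin $\mu$ in a nonlinear feature space needs only $O(1/\mu^2)$ neurons and $O(1/\mu^2)$ pixels, with no constraint between the two numbers.

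In Section~\ref{s:trained} we show that the threshold continues to hold after any number of steps of stochastic gradient descent, provided the program occupies directions that are absent from the data.

Section~\ref{s:concl} discusses limitations. Appendix~\ref{app:related} compares our results with other literature, and the remaining appendices contain the proofs.

\section{Arbitrary architectures}
\label{s:general}

\paragraph{Basic notations.}
Let $[n]=\{1,\dots,n\}$, let $\|\cdot\|$ be the Euclidean norm, and let $\psi(u)=\max\{u,0\}$. For $t\ge0$, let $\gamma_t$ be the centred Gaussian measure on $\R^k$ with covariance $tI$, so that $\gamma_0$ is the point mass at the origin. For sets $A,B\subseteq\R^k$, let $A-B=\{a-b \mid a\in A,\ b\in B\}$.

\paragraph{Networks.}
A network receives a task input $x\in\R^D$ and a program $p\in\R^d$ on separate pixels, as in \citet{EGS19}. We assume that its predicted label has the form
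\[
\mathcal N(x,p)=F(x,Wp),
\]
where $W$ is a $k\times d$ matrix of independent standard Gaussians, and $F$ is any Borel map from $\R^D\times\R^k$ to a finite set of labels. Thus $F$ comprises the weights that read~$x$, all later layers, and the renaming of labels. If $F$ is random, we require it to be independent of~$W$, and we condition on it.

Programs have unit length. Other lengths and other variances of the weights are covered by rescaling the second argument of~$F$.

\paragraph{Tasks and their costs.}
A \emph{task} is a distribution $\mathcal D$ of labelled inputs together with a tolerance $\varepsilon\in[0,1)$. Its set of \emph{good biases} and its \emph{cost} are
\[
A\coloneqq\{b\in\R^k \mid \PP_{(x,y)\sim\mathcal D}\{F(x,b)\ne y\}\le\varepsilon\}
\qquad\text{and}\qquad
\Lambda\coloneqq\ln\frac1{\gamma_1(A)}\in[0,\infty].
\]
A program $p$ \emph{solves} the task if $Wp\in A$. The cost depends on neither $W$ nor~$d$.

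The cost can be bounded by exhibiting a distribution of biases that works. If a probability measure with density $q$ relative to $\gamma_1$ gives mass at least $1/2$ to~$A$, then the Cauchy--Schwarz inequality yields
\begin{equation}
\label{eq:tilt}
\Lambda\le\ln\int q^2\,d\gamma_1+\ln4.
\end{equation}
For example, if $b$ plus standard Gaussian noise is good with probability at least $1/2$, then $\Lambda\le\|b\|^2+\ln4$.

\paragraph{Adversarial programs.}
The programs that we find are \emph{two-tone}: $m$ pixels share one value and the others are zero. For $1\le m\le d$, they form the set
\[
\mathcal P_{d,m}\coloneqq\{\mathbf 1_S/\sqrt m \mid S\subseteq[d],\ |S|=m\}.
\]

\paragraph{The threshold.}
Each fixed program solves the task with probability $e^{-\Lambda}$. Our main theorem says that the resulting union bound is nearly tight.

\begin{theorem}
\label{th:main}
For every $\eta\in(0,1]$ there exists $c_\eta\in(0,1]$ such that the following holds for every network, every task and all $1\le m\le d$. The probability $P_{d,m}$ that some program in $\mathcal P_{d,m}$ solves the task satisfies
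\[
1-\exp\!\left(4m-c_\eta\,d\,e^{-(1+\eta)\Lambda/m}\right)\;\le\;P_{d,m}\;\le\;\binom dm e^{-\Lambda}.
\]
\end{theorem}

For sparse programs the two bounds meet, at the threshold that $\binom dm$ independent trials would have.

\begin{corollary}
\label{cor:sharp}
Fix $\eta\in(0,1)$. Along any sequence of networks, tasks and parameters with $d/m\to\infty$,
\[
P_{d,m}\to1\quad\text{if}\quad\Lambda\le(1-\eta)\ln\binom dm,
\qquad\quad
P_{d,m}\to0\quad\text{if}\quad\Lambda\ge(1+\eta)\ln\binom dm.
\]
\end{corollary}

Taking $m$ proportional to $d$ instead determines the number of pixels. Call a unit program \emph{$r$-robust} if all unit programs within distance $r$ of it solve the task.

\begin{corollary}
\label{cor:pixels}
There is an absolute constant $C_0$ such that, for every network and task:
\begin{enumerate}[(i)]
\item if $d\ge C_0(1+\Lambda)$, then with probability at least $1-e^{-d/C_0}$ some two-tone program solves the task;
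\item any finite set $\mathcal P$ of unit programs chosen independently of $W$ contains a solution with probability at most $|\mathcal P|\,e^{-\Lambda}$;
\item for $r\in(0,1]$, an $r$-robust program exists with probability at most $(3/r)^d e^{-\Lambda}$.
\end{enumerate}
\end{corollary}

Hence programs with $O(1)$ bits per pixel need $\Omega(\Lambda)$ pixels, and so do real-valued programs with constant robustness. Two-tone programs are optimal in both classes up to a constant factor. By~(ii), no other family of programs improves the leading constant in Corollary~\ref{cor:sharp}.

\paragraph{Subset sums.}
Behind these results is the following statement, in which the dimension $k$ and the set $A$ are unrestricted.

\begin{theorem}
\label{th:sums}
For every $\eta\in(0,1]$ there exists $c_\eta\in(0,1]$ such that the following holds for all positive integers $k,m,d$ and all Borel $A\subseteq\R^k$. If $g_1,\dots,g_d$ are independent standard Gaussian vectors in $\R^k$, then
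\[
\PP\Big\{\sum_{i\in S}g_i\notin A\text{ for all }S\subseteq[d]\text{ with }|S|=m\Big\}
\le\exp\!\left(4m-c_\eta\,d\,\gamma_m(A)^{(1+\eta)/m}\right).
\]
\end{theorem}

A direct second moment argument does not prove this. Even for a half-space, the second moment of the number of solutions can exceed the squared mean by a factor exponential in~$m$. We start instead from the planting argument behind the spread lemma \citep{ALWZ21,FKNP21,MNSZ22}, which supplies all but a small fraction of the summands. Iterating that argument in the usual way loses a logarithmic factor, since the last few summands can be as hard to find as the first ones.

We avoid the loss by setting aside some summands before each round and merging them with the missing ones afterwards. Only the total of the merged group matters, so its difficulty is shared among all its members. Hypercontractivity and its reverse form show that the cost per summand does not increase while the number of summands halves. The numbers of vectors used by successive rounds therefore form a geometric series.

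\section{Random networks}
\label{s:random}

In this section, task inputs are unit vectors, labels are $\pm1$, and the predicted label is the sign of a real output. An output of zero counts as an error.

\paragraph{Deep ReLU networks.}
A random network with $L$ hidden layers of widths $k_1,\dots,k_L$ computes
\[
z^1=Ux+Wp,\qquad z^{l+1}=\sqrt{2/k_l}\;W^{l+1}\psi(z^l)\quad\text{for }l\in[L],
\]
where all matrix entries are independent standard Gaussians and the output $z^{L+1}$ is a scalar. Let
\[
\kappa(u)\coloneqq\frac{\sqrt{1-u^2}+(\pi-\arccos u)\,u}{\pi}
\]
be the arc-cosine function of \citet{CS09}, and let $\kappa_L$ be its $L$-fold iterate.

Consider a task supported on finitely many inputs $x_1,\dots,x_n$. Let $G$ be the centred Gaussian vector in $\R^n$ with covariance
\begin{equation}
\label{eq:K}
K_{ij}\coloneqq\kappa_L\!\left(\frac{1+x_i^\top x_j}{2}\right),
\end{equation}
and define
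\[
\Lambda_\infty\coloneqq-\ln\PP\{\text{the classifier }x_i\mapsto\sgn G_i\text{ has error at most }\varepsilon\}.
\]
In the limit of large width, $e^{-\Lambda_\infty}$ is the chance of solving the task by drawing \emph{all} weights afresh, with the program fixed. A program affects only the first-layer biases, yet the same quantity governs its power.

\begin{theorem}
\label{th:deep}
For every $L$ there exists $C_L$ such that the following holds for every finitely supported task and every~$d$, as $\min_l k_l\to\infty$.
\begin{enumerate}[(i)]
\item If $d\ge C_L(1+\Lambda_\infty)$, then $\limsup\PP\{\text{no two-tone program solves the task}\}\le e^{-d/C_L}$.
\item For every fixed finite set $\mathcal P$ of unit programs, $\limsup\PP\{\text{some }p\in\mathcal P\text{ solves the task}\}\le|\mathcal P|\,e^{-\Lambda_\infty}$.
\end{enumerate}
\end{theorem}

The failure probability in (i) is small enough for one network to serve exponentially many tasks.

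\begin{corollary}
\label{cor:shatter}
Let $x_1,\dots,x_n$ be distinct unit vectors. Then the least eigenvalue $\lambda$ of $K$ is positive. If $d\ge2C_L\,n\ln(4/\lambda)$ and the widths are large enough, then with probability at least $1-e^{-n}$ each of the $2^n$ labellings of these inputs is realised by some two-tone program.
\end{corollary}

By counting, the conclusion is impossible for $d<n$. So the bound has the optimal order whenever $\lambda$ is bounded below. For instance, $\lambda\ge2^{-L-1}$ for orthonormal inputs.

\paragraph{Two-layer networks of finite width.}
Now let the output be
\begin{equation}
\label{eq:two}
\sum_{j=1}^k a_j\,\psi(u_j^\top x+w_j^\top p),
\end{equation}
where the $u_j$ and $w_j$ are independent standard Gaussian vectors and $a$ is any fixed unit vector. The task need not have finite support.

We use a variant of the random feature margin of \citet{JT20}. Let $u\in\R^D$ and $b\in\R$ be independent and standard Gaussian. A task has \emph{margin} $\mu>0$ if there is a Borel function $h\colon\R^D\times\R\to[-1,1]$, with $\E_b\,h(u,b)=0$ for every~$u$, such that
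\[
f(x)\coloneqq\E[h(u,b)\,\psi(u^\top x+b)]
\qquad\text{satisfies}\qquad
\PP_{(x,y)\sim\mathcal D}\{yf(x)<\mu\}\le\varepsilon/2.
\]

\begin{theorem}
\label{th:two}
There is an absolute constant $C$ such that the following holds. Suppose a task with tolerance $\varepsilon>0$ has margin~$\mu$, let $\delta\in(0,1)$, and put
\[
B\coloneqq\frac{C}{\mu^2}\bigg(\Big(\sum_{j}a_j\Big)^2+\ln\frac8{\varepsilon\delta}\bigg).
\]
If $\max_ja_j^2\le1/B$ and $d\ge CB$, then with probability at least $1-\delta$ some two-tone program solves the task.
\end{theorem}

If the $a_j$ are independent and uniform in $\{\pm1/\sqrt k\}$, then $(\sum_ja_j)^2\le2\ln(2/\delta)$ with probability at least $1-\delta$. For fixed $\varepsilon$ and~$\delta$, it is then enough that $\min\{k,d\}$ exceeds a constant multiple of $1/\mu^2$.

For comparison, the Bernoulli model with unit radius and class bias~$\tau$ studied by \citet{EL22} has margin $\Omega(\tau)$ whenever $D\tau^2\ge2\ln(2/\varepsilon)$; see Appendix~\ref{app:random}. A two-tone frame of $O(1/\tau^2)$ pixels therefore suffices at every width above $O(1/\tau^2)$.

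\section{Trained networks}
\label{s:trained}

\paragraph{Training.}
Consider a network $z\mapsto\Psi_\omega(Mz)$ with a dense first layer $M$ and remaining parameters~$\omega$. Suppose $M_0$ has independent standard Gaussian entries, $\omega_0$ is independent of $M_0$, and the training inputs $z_1,\dots,z_n$ are fixed. We allow any updates of the form
\[
M_{t+1}=(1-\lambda_t)M_t-\sum_{i=1}^n v_{t,i}\,z_i^\top.
\]
Here the $\lambda_t\in[0,1)$ are deterministic. The vectors $v_{t,i}$ and the parameters $\omega_{t+1}$ are measurable functions of $(\omega_s,M_sz_1,\dots,M_sz_n)_{s\le t}$ and of independent randomness. This includes stochastic gradient descent on any loss, with or without weight decay.

\paragraph{Persistence of the threshold.}
Gradients do not reach weights that are orthogonal to the data, a fact that \citet{MYV23} used to construct adversarial examples. Here it has the following consequence.

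\begin{proposition}
\label{pr:trained}
Suppose the training inputs and the task inputs lie in a fixed subspace $E$ of codimension~$d$, and identify $E^\perp$ with $\R^d$ by a fixed orthonormal basis. After any fixed number $T$ of steps, the network $(x,p)\mapsto\Psi_{\omega_T}(M_T(x+p))$, for $x\in E$ and $p\in E^\perp$, has the form assumed in Section~\ref{s:general}. Hence Theorem~\ref{th:main} and its corollaries hold for it.
\end{proposition}

In this setting, training moves the threshold only by changing the cost~$\Lambda$. If moreover the network is a two-layer ReLU network without biases, and the task inputs are orthogonal to the training inputs, then Theorem~\ref{th:two} applies with $a$ equal to the normalised trained output weights. Training can then remove its guarantee only by placing large weight on individual neurons or by making $|\sum_ja_j|$ large.

\citet{EL22} proved that reprogramming can fail for the directional limit of gradient flow. Their result is consistent with ours, because in that limit all first-layer weights lie in the span of the training data and no Gaussian part remains.

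\section{Conclusion and future work}
\label{s:concl}

When a program is read by dense Gaussian weights, the size it must have is determined by one number, the logarithm of the probability that random biases solve the task. This holds whatever the rest of the architecture and whatever the data.

Our results concern existence, and the proof does not give an efficient algorithm. It is open how close gradient methods come to the threshold. The results do not cover a convolutional first layer, whose weights are shared between pixels. They cover programs that are added to the input only when the data leave some directions unused, so they do not formally contain the additive Bernoulli theorem of \citet{EL22}. The lower bounds concern programs of a prescribed length that have bounded precision or some robustness. Finally, Theorem~\ref{th:deep} does not quantify the width it needs, and it would be interesting to know whether width of order $1+\Lambda_\infty$ suffices.

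\appendix

\section{Additional related works}
\label{app:related}

\paragraph{Expectation thresholds.}
The theorems of \citet{FKNP21} and \citet{PP24} locate the threshold of any increasing property up to a logarithmic factor, which is necessary in general. Theorem~\ref{th:sums} concerns properties defined by a Gaussian sum. For those it has no logarithmic loss and needs no spread hypothesis. Our Lemma~\ref{l:most} follows the planting proof of the spread lemma by \citet{MNSZ22}, with hypercontractivity and a fractional moment in place of that hypothesis.

\paragraph{Random subset sums.}
Earlier results treat targets of particular shapes. These include intervals \citep{Lueker98}, small cubes \citep{Becchetti22}, Euclidean balls in the theory of sparse regression codes \citep{VT14}, and product sets for signed sums in perceptron models \citep{BNSX22}. A general network requires a general target.

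\paragraph{Random subspaces.}
Apply Corollary~\ref{cor:pixels}(i) to the cone over a Borel subset of the unit sphere of $\R^k$ that has normalised measure $e^{-\Lambda}$. It shows that a uniformly random subspace of dimension $d\ge C_0(1+\Lambda)$ meets that subset with probability at least $1-e^{-d/C_0}$. \citet{KR11} proved the stronger conclusion that a random subspace approximately preserves the measure of a set, for much larger sets. \citet{LFBG22} used Gordon's escape theorem to show when a random subspace of parameters misses a set of low loss. Our result goes in the opposite direction and needs no convexity.

\paragraph{Random networks.}
\citet{Williams24} proved universal approximation for networks with random weights when every bias can be chosen freely. A program controls only a $d$-dimensional subspace of the biases. The probability $e^{-\Lambda_\infty}$, for zero tolerance, is the kind of marginal likelihood that \citet{VCL19} used to bound generalisation error.

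\section{Hypercontractivity}
\label{app:hyper}

Let $T_\rho f(z)=\E f(\rho z+\sqrt{1-\rho^2}\,Z)$ for a standard Gaussian vector~$Z$, let $\|f\|_u=(\int f^u\,d\gamma_1)^{1/u}$ for $f\ge0$, and put $v=1+(u-1)\rho^2$. \citet{Nelson73} proved that $\|T_\rho f\|_u\le\|f\|_v$ if $u\ge1$. \citet{Borell82} proved that $\|T_\rho f\|_u\ge\|f\|_v$ if $u<0<v$. Taking $f$ to be the indicator of $A/\sqrt m$ and $\rho^2=t/m$, and raising to the power~$u$, gives one formula for both cases.

\begin{proposition}
\label{pr:hyper}
Let $0\le t\le m$ with $m>0$, and let $A\subseteq\R^k$ be Borel with $\gamma_m(A)>0$. Suppose that $u\ge1$, or that $u<0$ and $1+(u-1)t/m>0$. Then
\[
\int\gamma_{m-t}(A-z)^u\,d\gamma_t(z)\le\gamma_m(A)^{u/(1+(u-1)t/m)}.
\]
\end{proposition}

\section{Proofs for arbitrary architectures}
\label{app:general}

Throughout, $V=(g_1,\dots,g_d)$ is a list of independent standard Gaussian vectors in $\R^k$, and
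\[
\Sigma_j(V)\coloneqq\Big\{\sum_{i\in S}g_i \;\Big|\; S\subseteq[d],\ |S|=j\Big\}.
\]
Thus $A-\Sigma_j(V)$ is the set of points that can be moved into $A$ by adding $j$ members of~$V$. It is a finite union of translates of~$A$. Let $H(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$.

The first lemma says that $V$ can supply all but a few summands, and that the set of admissible totals of the missing ones is not too small.

\begin{lemma}
\label{l:most}
Let $\eta\in(0,1]$, $\theta\in(0,1/2]$ and $\alpha\ge0$, and let $m\ge1$ be an integer. Suppose that
\[
\gamma_m(A)\ge e^{-\alpha m}\qquad\text{and}\qquad d\ge e^{12/(\eta\theta)}\,m\,e^{(1+\eta)\alpha}.
\]
Then with probability at least $1-e^{-4m}$ there is an integer $t\in[0,\theta m]$ such that
\[
\gamma_t\big(A-\Sigma_{m-t}(V)\big)\ge\tfrac14\,e^{-2(H(\theta)+\alpha\theta)m}.
\]
\end{lemma}

\begin{proof}
Independently of~$V$, let $X=(X_1,\dots,X_m)$ have the law of $m$ independent standard Gaussian vectors conditioned on their sum lying in~$A$. For $T\subseteq[m]$ of size~$t$, the sum $X_T\coloneqq\sum_{i\in T}X_i$ has density
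\[
f_t(z)\coloneqq\gamma_{m-t}(A-z)/\gamma_m(A)
\]
with respect to $\gamma_t$. By Proposition~\ref{pr:hyper} with $u=1+q$, for every $q>0$ we have
\begin{equation}
\label{eq:moment}
\E f_t(X_T)^q=\int f_t^{1+q}\,d\gamma_t\le\gamma_m(A)^{-(1+q)qt/m}\le e^{(1+q)q\alpha t}.
\end{equation}

Index the concatenated list $(X,V)$ by $[m+d]$. Call $S\subseteq[m+d]$ a \emph{solution} if $|S|=m$ and the sum of the vectors indexed by $S$ lies in~$A$. Call it \emph{near} if $|S\cap[m]|>\theta m$, and \emph{far} otherwise. Let $N$ and $N'$ be the numbers of all solutions and of near solutions, each divided by $\binom{m+d}m\gamma_m(A)$. Put $\zeta\coloneqq e^{-4m}/4$. We show that a far solution is likely to exist, by showing that typically $N'\le\zeta<N$.

Let $\E_0$ denote expectation when all $m+d$ vectors are independent standard Gaussians. Relative to that law, $(X,V)$ has density $\mathbf 1\{[m]\text{ is a solution}\}/\gamma_m(A)$. Since $N$ is invariant under permuting the list, we may replace $[m]$ by any set of size $m$ and average over those sets. This gives
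\begin{equation}
\label{eq:plant}
\PP\{N\le\zeta\}=\E_0\big[N\,\mathbf 1\{N\le\zeta\}\big]\le\zeta.
\end{equation}

Grouping the near solutions by $T=S\cap[m]$, we obtain
\[
\E[N'\mid X]=\sum_{|T|>\theta m}\frac{\binom d{m-|T|}}{\binom{m+d}m}\,f_{|T|}(X_T)
\le\sum_{|T|>\theta m}\Big(\frac md\Big)^{|T|}f_{|T|}(X_T).
\]
The inequality holds because the ratio of binomial coefficients is at most the probability that a uniformly random $m$-subset of $[m+d]$ contains~$T$. The function $s\mapsto s^\eta$ is concave and subadditive. Hence \eqref{eq:moment} with $q=\eta$ and the assumption on $d$ give
\[
\E[(N')^\eta]\le\sum_{|T|>\theta m}\Big(\frac md\,e^{(1+\eta)\alpha}\Big)^{\eta|T|}\le2^me^{-12m}.
\]
By Markov's inequality, $\PP\{N'>\zeta\}\le\zeta^{-1}2^me^{-12m}\le\zeta$, where we used $16\cdot2^m\le e^{4m}$. Together with \eqref{eq:plant}, this shows that a far solution exists with probability at least $1-2\zeta$. By Markov's inequality again, with probability at least $1-4\zeta=1-e^{-4m}$ over~$V$, a far solution exists with conditional probability at least $1/2$ over~$X$.

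Fix such a~$V$, and let $A_t\coloneqq A-\Sigma_{m-t}(V)$. If $S$ is a far solution and $T=S\cap[m]$, then $X_T\in A_{|T|}$. A union bound, the Cauchy--Schwarz inequality and \eqref{eq:moment} with $q=1$ now yield
\[
\frac12\le\sum_{t\le\theta m}\binom mt\int_{A_t}f_t\,d\gamma_t
\le\sum_{t\le\theta m}\binom mt e^{\alpha t}\gamma_t(A_t)^{1/2}
\le e^{(H(\theta)+\alpha\theta)m}\max_{t\le\theta m}\gamma_t(A_t)^{1/2}.\qedhere
\]
\end{proof}

The bound in Lemma~\ref{l:most} is too weak to iterate, since it allows the cost per missing summand to be much larger than~$\alpha$. The next lemma returns a problem with the same cost per summand and at most half as many summands.

\begin{lemma}
\label{l:halve}
For every $\eta\in(0,1]$ there exists $C(\eta)\ge1$ such that the following holds. Let $\alpha\ge1$, let $m\ge1$ be an integer, and suppose that
\[
\gamma_m(A)\ge e^{-\alpha m}\qquad\text{and}\qquad d\ge C(\eta)\,m\,e^{(1+3\eta)\alpha}.
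\]
Then with probability at least $1-e^{-2m}$ there is an integer $m'\in[0,m/2]$ such that
\[
\gamma_{m'}\big(A-\Sigma_{m-m'}(V)\big)\ge e^{-\alpha m'}.
\]
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1/4]$ and $m_0\ge1$, depending only on~$\eta$, so that for all $m\ge m_0$ we have
\begin{equation}
\label{eq:choice}
2(H(\theta)+3\theta)\le\eta/32,\qquad\ln(16m)\le\eta m/32,\qquad\lfloor\eta m/8\rfloor\ge\eta m/16.
\end{equation}
Put $C(\eta)\coloneqq\max\{e^{24m_0/\eta},\,e^{2+12/(\eta\theta)}\}$.

If $m<m_0$, apply Lemma~\ref{l:most} with $1/(2m_0)$ in place of~$\theta$. This forces $t=0$. Then $\gamma_0(A-\Sigma_m(V))$ is positive, so it equals~$1$, and we take $m'=0$.

Suppose $m\ge m_0$. We set aside $r\coloneqq\lfloor\eta m/8\rfloor$ summands, leaving $\ell\coloneqq m-r\ge7m/8$. Proposition~\ref{pr:hyper} with $u=-1$ gives
\[
\int\frac{d\gamma_r(z)}{\gamma_\ell(A-z)}
\le\exp\!\Big(\frac{\alpha\ell}{(1-r/m)(1-2r/m)}\Big)
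\le\exp\!\Big(\frac{\alpha\ell}{1-3\eta/8}\Big)\le e^{(1+\eta)\alpha\ell}.
\]
Let $\alpha'\coloneqq(1+\eta)\alpha+1$. By Markov's inequality, the set
\[
Z\coloneqq\{z \mid \gamma_\ell(A-z)\ge e^{-\alpha'\ell}\}
\]
has $\gamma_r(Z)\ge1/2$. Note that $\alpha'\le3\alpha$ and $(1+\eta)\alpha'\le(1+3\eta)\alpha+2$.

For each $z\in Z$, Lemma~\ref{l:most} therefore applies to the set $A-z$, with $\ell$ and $\alpha'$ in place of $m$ and~$\alpha$. Its conclusion fails with probability at most $e^{-4\ell}$. By Fubini's theorem and Markov's inequality, except with probability
\[
4e^{-4\ell}\le4e^{-7m/2}\le e^{-2m}
\]
over~$V$, the points $z\in Z$ at which it fails have $\gamma_r$-measure at most $1/4$.

Fix such a~$V$. The conclusion of Lemma~\ref{l:most} holds on a set of measure at least $1/4$, and there are at most $m$ possible values of~$t$. So a single $t\le\theta\ell$ works on a set of measure at least $1/(4m)$. Put $m'\coloneqq r+t$. Then $m'\le m/2$ and $m-m'=\ell-t$. Since $\gamma_{m'}$ is the convolution of $\gamma_r$ and~$\gamma_t$,
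\begin{align*}
\gamma_{m'}\big(A-\Sigma_{m-m'}(V)\big)
&=\int\gamma_t\big((A-z)-\Sigma_{\ell-t}(V)\big)\,d\gamma_r(z)\\
&\ge\frac1{16m}\,e^{-2(H(\theta)+\alpha'\theta)\ell}\\
&\ge e^{-\alpha\eta m/16}&&\text{by \eqref{eq:choice}, $\alpha\ge1$ and $\alpha'\le3\alpha$}\\
&\ge e^{-\alpha m'}&&\text{since $m'\ge r\ge\eta m/16$.}\qedhere
\end{align*}
\end{proof}

We now apply Lemma~\ref{l:halve} repeatedly, each time to fresh vectors.

\begin{proof}[Proof of Theorem~\ref{th:sums}]
Fix $k$ and $\alpha\ge1$, and let $M\coloneqq\lceil C(\eta/3)\,e^{(1+\eta)\alpha}\rceil$. For integers $m,d\ge0$, let $Q(m,d)$ be the supremum of $\PP\{\Sigma_m(V)\cap A=\emptyset\}$ over all Borel $A$ with $\gamma_m(A)\ge e^{-\alpha m}$. We claim that
\begin{equation}
\label{eq:Q}
Q(m,d)\le e^{4m-d/M}.
\end{equation}
We use induction on~$d$, for all $m$ at once. If $m=0$, then $\gamma_0(A)=1$ means $0\in A$, so $Q(0,d)=0$. If $d<Mm$, the right side of \eqref{eq:Q} exceeds~$1$.

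Otherwise, split $V$ into a list $V_1$ of length $Mm$ and the remainder~$V_2$, and apply Lemma~\ref{l:halve} to~$V_1$ with $\eta/3$ in place of~$\eta$. If its conclusion holds, take the least suitable~$m'$. It then suffices that $\Sigma_{m'}(V_2)$ meets $A-\Sigma_{m-m'}(V_1)$. If its conclusion fails, it suffices that $\Sigma_m(V_2)$ meets~$A$. As $V_2$ is independent of~$V_1$,
\[
Q(m,d)\le\max_{m'\le m/2}Q(m',d-Mm)+e^{-2m}Q(m,d-Mm)\le2e^{3m-d/M}\le e^{4m-d/M}.
\]
This proves \eqref{eq:Q}.

The theorem is trivial if $\gamma_m(A)=0$. Otherwise take $\alpha\coloneqq1+m^{-1}\ln(1/\gamma_m(A))$. Then $M\le2e^2C(\eta/3)\,\gamma_m(A)^{-(1+\eta)/m}$, so \eqref{eq:Q} gives the statement with $c_\eta\coloneqq1/(2e^2C(\eta/3))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $g_1,\dots,g_d$ be the columns of~$W$, and let $A$ be the set of good biases, which is Borel by Fubini's theorem. The program $\mathbf 1_S/\sqrt m$ solves the task exactly when $\sum_{i\in S}g_i\in\sqrt m\,A$, and $\gamma_m(\sqrt m\,A)=e^{-\Lambda}$. The lower bound is thus Theorem~\ref{th:sums}, and the upper bound is a union bound.
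\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
In the first case $\Lambda\le(1-\eta)\,m\ln(ed/m)$, so
\[
1-P_{d,m}\le\exp\!\Big(-m\Big(\frac{c_\eta}e\Big(\frac{ed}m\Big)^{\eta^2}-4\Big)\Big)\to0.
\]
In the second case $P_{d,m}\le\binom dm^{-\eta}\le(m/d)^\eta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pixels}]
For (i), take $\eta=1$, $C_0\coloneqq9e^2/c_1$ and $m\coloneqq\lceil d/C_0\rceil$. Then $\Lambda\le m\le2d/C_0$, so the exponent in Theorem~\ref{th:main} is at most $8d/C_0-c_1e^{-2}d=-d/C_0$.

Part (ii) holds because $Wp$ has law $\gamma_1$ for each fixed unit vector~$p$. For (iii), fix an $r$-net of the unit sphere of $\R^d$ with at most $(3/r)^d$ points. If an $r$-robust program exists, then the net contains a solution, and we apply~(ii).
\end{proof}

\section{Proofs for random networks}
\label{app:random}

\subsection{Deep networks}

We use the Gaussian process limit of wide networks \citep{Hanin23}, with the ReLU kernel computed by \citet{CS09}, in the following form. Fix finitely many pairs $(x,p)$ of unit vectors. As $\min_lk_l\to\infty$, the outputs of the network on these pairs, divided by~$\sqrt2$, converge jointly in law to a centred Gaussian vector. The covariance between the coordinates for $(x,p)$ and $(x',p')$ is
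\begin{equation}
\label{eq:GP}
\kappa_L\!\left(\frac{x^\top x'+p^\top p'}2\right).
\end{equation}

For equal programs this gives the matrix $K$ of \eqref{eq:K}. For orthogonal programs it gives the matrix $K^0_{ij}\coloneqq\kappa_L(x_i^\top x_j/2)$, which describes the part of the output that is common to all programs. We first show that, in every direction, this part accounts for a fraction of the variance that is bounded away from one.

\begin{lemma}
\label{l:kernel}
There exists $\varrho\in[8/9,1)$, depending only on~$L$, such that $0\preceq K^0\preceq\varrho K$ for all unit vectors $x_1,\dots,x_n$.
\end{lemma}

\begin{proof}
We have $\kappa(0)=1/\pi$, $\kappa'(0)=1/2$ and $\kappa''(u)=1/(\pi\sqrt{1-u^2})$. Hence $\kappa(u)=\sum_j\beta_ju^j$ on $[-1,1]$, where
\[
\beta_0=\frac1\pi,\qquad\beta_1=\frac12,\qquad(j+2)(j+1)\,\beta_{j+2}=(j-1)^2\beta_j\quad\text{for }j\ge0.
\]
So $\beta_j>0$ for even~$j$, and $\beta_j=0$ for odd $j\ge3$. It follows that there are expansions with nonnegative coefficients
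\[
\kappa_L\Big(\frac{1+s}2\Big)=\sum_jA_js^j,\qquad\kappa_L\Big(\frac s2\Big)=\sum_jB_js^j\qquad(|s|\le1).
\]
Since $\kappa$ is strictly increasing, $A_0>B_0$. We claim that $A_j\ge\frac98B_j$ for all $j\ge1$.

For $L=1$ we have $B_j=2^{-j}\beta_j$ and $A_j=\sum_{i\ge j}\binom ij2^{-i}\beta_i$. For $j=1$, the terms $i=1,2$ give $A_1/B_1\ge1+1/\pi$. For even $j\ge2$, the terms $i=j,j+2$ give $A_j/B_j\ge1+(j-1)^2/8$. For odd $j\ge3$ we have $B_j=0$.

Composing with $\kappa$ preserves the claim. Indeed, for $j\ge1$ the coefficient of $s^j$ in $\kappa(\sum_iA_is^i)$ is a nonnegative combination of monomials in the~$A_i$, and each of these monomials contains a factor $A_i$ with $i\ge1$.

Take $\varrho\coloneqq\max\{8/9,\,B_0/A_0\}$. Then $0\le B_j\le\varrho A_j$ for all~$j$. The lemma follows because entrywise powers of the Gram matrix $(x_i^\top x_{i'})$ are positive semidefinite.
\end{proof}

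\begin{proof}[Proof of Theorem~\ref{th:deep}]
Let $O\subseteq\R^n$ be the set of output vectors whose signs have error at most~$\varepsilon$. It is invariant under positive scaling. Its boundary lies in the coordinate hyperplanes, which are null for the law of~$G$ because $K_{ii}=1$. By \eqref{eq:GP}, the probability that a fixed unit program solves the task tends to $\PP\{G\in O\}=e^{-\Lambda_\infty}$. This proves~(ii).

For (i), condition on all weights other than~$W$. Let $\Lambda$ be the resulting cost, and let $R\coloneqq e^{-\Lambda}$, a random variable in $[0,1]$. We find its limiting law and then bound the lower tail of that law.

By Lemma~\ref{l:kernel}, there are independent centred Gaussian vectors $Y_0,Y_1,Y_2$ with covariances $K^0$, $\varrho K-K^0$ and $(1-\varrho)K$. Put
\[
R_\infty\coloneqq\PP\{Y_0+Y_1+Y_2\in O\mid Y_0\}.
\]
For a positive integer~$j$, the moment $\E R^j$ is the probability that $j$ independent standard Gaussian bias vectors are all good for the same random network. Equivalently, it is the probability that $j$ orthonormal programs all solve the task, in a network with $j$ program pixels. By \eqref{eq:GP}, the $j$ scaled output vectors converge jointly to $Y_0$ plus $j$ independent copies of $Y_1+Y_2$. The boundary of $O^j$ is null for this limit, so $\E R^j\to\E R_\infty^j$. As the variables are bounded, $R$ converges in law to~$R_\infty$.

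Let $\chi(w)\coloneqq\PP\{w+Y_2\in O\}$, so that $R_\infty=\E[\chi(Y_0+Y_1)\mid Y_0]$. Let $s\coloneqq(1-\varrho)/(2\varrho)$, which lies in $(0,1)$. Apply Proposition~\ref{pr:hyper} in $\R^n$ to the set $\{z \mid K^{1/2}z\in O\}$, with $m=1$, $t=\varrho$ and $u=-s$. Here $1+(u-1)\varrho=(1-\varrho)/2>0$. Together with Jensen's inequality, this gives
\[
\E R_\infty^{-s}\le\E\,\chi(Y_0+Y_1)^{-s}\le e^{\Lambda_\infty/\varrho}\le e^{2\Lambda_\infty}.
\]
By the portmanteau theorem and Markov's inequality,
\[
\limsup\PP\{R\le e^{1-d/C_0}\}\le\exp(2\Lambda_\infty+s-sd/C_0).
\]
Outside this event we have $d\ge C_0(1+\Lambda)$, and Corollary~\ref{cor:pixels}(i) applies, whatever the widths.

Take $C_L\coloneqq4C_0/s$. If $d\ge C_L(1+\Lambda_\infty)$, then $2\Lambda_\infty+s\le2d/C_L$. So the upper limit of the failure probability is at most $e^{-2d/C_L}+e^{-d/C_0}\le2e^{-2d/C_L}\le e^{-d/C_L}$.
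\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shatter}]
The matrix $\Gamma_{ii'}\coloneqq(1+x_i^\top x_{i'})/2$ is positive semidefinite and has unit diagonal. Its other entries lie in $[0,1)$, so its entrywise powers $\Gamma^{\circ j}$ tend to the identity. Keeping the term of degree $j$ in the innermost application of~$\kappa$ and the linear term in the others gives $K\succeq2^{1-L}\beta_j\Gamma^{\circ j}$. A large even $j$ shows that $\lambda>0$. For orthonormal inputs, $j=1$ shows that $\lambda\ge2^{-L-1}$.

Since $K$ has unit diagonal, $\det K\le1$ and $\lambda\le1$. The density of $G$ at $z$ is therefore at least $(2\pi)^{-n/2}e^{-\|z\|^2/(2\lambda)}$, and each orthant has probability at least $(\sqrt\lambda/2)^n$. Hence every labelling, viewed as a task with zero tolerance, has $\Lambda_\infty\le\frac n2\ln(4/\lambda)$. By Theorem~\ref{th:deep}(i) and a union bound, the upper limit of the probability that some labelling is not realised is at most $2^ne^{-2n\ln4}<e^{-n}$.
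\end{proof}

\subsection{Two-layer networks}

\begin{proof}[Proof of Theorem~\ref{th:two}]
We construct a distribution of biases to use in \eqref{eq:tilt}. Given $u_1,\dots,u_k$, draw $b\in\R^k$ with density
\[
q(b)\coloneqq\prod_{j=1}^k\big(1+\sqrt B\,a_j\,h(u_j,b_j)\big)
\]
relative to~$\gamma_1$. Each factor lies in $[0,2]$ and has mean one. So $q$ is a probability density, and
\begin{equation}
\label{eq:chi}
\int q^2\,d\gamma_1\le\prod_j(1+Ba_j^2)\le e^B.
\end{equation}

Fix $(x,y)$ with $yf(x)\ge\mu$. Over the joint draw of the $u_j$ and~$b_j$, the variables $Y_j\coloneqq\psi(u_j^\top x+b_j)$ are independent and nonnegative, and they satisfy
\[
\E Y_j=\frac1{\sqrt\pi}+\sqrt B\,a_jf(x)\qquad\text{and}\qquad\PP\{Y_j>t\}\le2e^{-t^2/4}\quad\text{for }t\ge0.
\]
Since $\|a\|=1$, for $C\ge4$ we have
\[
\E\Big[y\sum_ja_jY_j\Big]\ge\sqrt B\mu-\Big|\sum_ja_j\Big|\ge\frac{\sqrt B\mu}2.
\]
By Hoeffding's inequality for sub-Gaussian variables, there is an absolute constant $c>0$ such that $(x,y)$ is misclassified with probability at most $2e^{-cB\mu^2}$. For large enough~$C$ this is at most $\varepsilon\delta/8$.

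By Markov's inequality, with probability at least $1-\delta/4$ the misclassified points with $yf(x)\ge\mu$ have $\mathcal D$-measure at most $\varepsilon/2$. In that case $b$ is good. By Markov's inequality again, with probability at least $1-\delta/2$ over the~$u_j$, the density $q$ gives mass at least $1/2$ to the good biases. Then \eqref{eq:tilt} and \eqref{eq:chi} give $\Lambda\le B+\ln4$.

As $\mu\le1$, we have $B\ge C\ln(8/\delta)$. For large enough~$C$, the assumption $d\ge CB$ thus implies $d\ge C_0(1+\Lambda)$ and $e^{-d/C_0}\le\delta/2$. Corollary~\ref{cor:pixels}(i) completes the proof.
\end{proof}

\paragraph{Margin of the Bernoulli model.}
In this model $\phi\in\{\pm1/\sqrt D\}^D$ is fixed, and $x$ is obtained from $y\phi$ by negating each coordinate independently with probability $1/2-\tau$. By Hoeffding's inequality, $y\phi^\top x\ge\tau$ except with probability $e^{-D\tau^2/2}\le\varepsilon/2$.

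Take $h(u,b)\coloneqq\sgn(u^\top\phi)\sgn(b)$. The function $g(v)\coloneqq\E[\sgn(b)\,\psi(v+b)]$ has derivative $\Phi(-|v|)$, where $\Phi$ is the standard Gaussian distribution function. With $s\coloneqq\phi^\top x$ and independent standard Gaussians $\xi,\xi'$, we have
\[
f(x)=\tfrac12\,\E\Big[g\big(\sqrt{1-s^2}\,\xi'+s|\xi|\big)-g\big(\sqrt{1-s^2}\,\xi'-s|\xi|\big)\Big].
\]
This is odd in~$s$. For $s\ge0$ it is at least $c's$, where $c'\coloneqq\E[|\xi|\,\Phi(-|\xi|-|\xi'|)]>0$. So the task has margin~$c'\tau$.

\section{Proofs for trained networks}
\label{app:trained}

\begin{proof}[Proof of Proposition~\ref{pr:trained}]
Let $E_0\subseteq E$ be the span of the training inputs, and let $\sigma\coloneqq\prod_{t<T}(1-\lambda_t)>0$. The gradient terms vanish on $E_0^\perp$, so $M_T=\sigma M_0$ on that subspace. By induction on the number of steps, $\omega_T$ and the restriction of $M_T$ to $E_0$ are functions of $\omega_0$, the restriction of $M_0$ to~$E_0$, and the independent randomness.

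Let $W$ be the restriction of $M_0$ to $E^\perp$, and for $x\in E$ let $F(x,b)$ be the label predicted from $\Psi_{\omega_T}(M_Tx+\sigma b)$. Restrictions of a standard Gaussian matrix to orthogonal subspaces are independent standard Gaussian matrices. Hence $W$ is standard Gaussian and independent of~$F$, and the trained network predicts $F(x,Wp)$ on the input $x+p$.
\end{proof}

For the two-layer statement that follows Proposition~\ref{pr:trained}, the task inputs lie in $E\cap E_0^\perp$, so $M_T(x+p)=\sigma M_0(x+p)$. By homogeneity, if the trained output weights are not all zero, the output is a positive multiple of \eqref{eq:two}. Here $a$ is the normalised vector of trained output weights, and by the proof above it is independent of the $u_j$ and~$w_j$. Theorem~\ref{th:two} therefore applies conditionally on~$a$.

\end{document}
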